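# Optimality of the Epanechnikov hierarchy by projection

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $0\le m\le p-2$ with $p-m$ even. We give a short, self-contained proof that the kernel of order $(m,p)$ in the Epanechnikov hierarchy minimizes the asymptotic mean integrated squared error (MISE) among all square integrable kernels of that order with at most $p-2$ sign changes. It is the only minimizer up to scale. The competing kernels need not be polynomial, symmetric or compactly supported. The proof rests on one projection lemma and on integration by parts against one Legendre polynomial.

*Mathematics Subject Classification:* 62G05, 62G07

## 1 Introduction

Density estimation shows where the problem comes from. Given a sample $X_1,\dots,X_n$ from a smooth density $f$, one estimates $f^{(m)}(x)$ by

$$\frac1{nh^{m+1}}\sum_{i=1}^n K\Big(\frac{X_i-x}{h}\Big),$$

where $K$ has order $(m,p)$. The leading terms of the variance and of the bias are proportional to

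$$W(K)=\int K^2(x)\,dx\qquad\text{and}\qquad C(K)=\int x^pK(x)\,dx .$$

With the best window-width $h$, the asymptotic MISE is an increasing function of

$$T(K)=W(K)^{p-m}\,|C(K)|^{2m+1}.$$

For non-negative kernels of order $(0,2)$, $T$ is minimized by $\frac34(1-x^2)_+$ (Epanechnikov 1969). For even $p-m$, Gasser et al. (1985) proposed polynomial kernels and conjectured that they are optimal among kernels with the least possible number, $p-2$, of sign changes. Granovsky and Müller (1989, 1991) proved this by a variational method; see also Granovsky et al. (1995) and Mammitzsch (2007).

Berlinet (1993) arranged higher order kernels into hierarchies. His principal optimality result, Theorem 9, identifies the minimum MISE kernels with the hierarchy of the Epanechnikov density. That theorem is our subject. Two statements have to be distinguished.

- *Optimality when both the support $[-1,1]$ and the moment $C(K)$ are prescribed.* This is what Berlinet's computation establishes, for polynomial competitors vanishing at $\pm1$. Theorem 1 below proves it in one sentence for all square integrable competitors.
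- *Optimality for $T$.* This does not follow from the first statement, because the rescaling that adjusts $C(K)$ also moves the support. It needs the restriction on sign changes, which Berlinet discusses but does not include in his problem (P2). Without that restriction the assertion is false (Sect. 2). Theorem 2 proves it in the full form of Granovsky and Müller, on the whole line, together with uniqueness.

Section 2 contains the definitions, Sect. 3 a lemma on sign changes, and Sect. 4 the proof of Theorem 2. The economy of that proof comes from using one projection three times: it makes the support compact, makes a minimizer polynomial on its support, and fills the gaps in that support. We never differentiate with respect to a point of sign change or an end of the support. Nor do we need the coefficients of the optimal kernel.

Several ingredients are borrowed. The general plan, to show that a minimizer is a truncated polynomial and then identify it, goes back to Granovsky and Müller. I know their work through later accounts, such as Berlinet (1993) and Sidorenko and Riedel (1993), and have not compared the proofs line by line. The lower bound $p-2$ on the number of sign changes is due to Müller (1985). Lemma 2 adapts the duality used in constrained $L^2$ interpolation (Micchelli et al. 1985), and Lemma 4 ends with Sonin's classical argument (Szegő 1975, Chap. VII). All of these ingredients are proved below.

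## 2 Definition of the Epanechnikov hierarchy

Throughout, $0\le m\le p-2$ and $p-m$ is even; Berlinet's index $r$ is $p-1$. We write $V_j$ for the real polynomials of degree at most $j$. Relations between kernels are understood almost everywhere.

A *kernel* is a function $K\in L^2(\mathbb R)$ with $\int|x|^p|K|<\infty$ such that

$$\int PK=P^{(m)}(0)\qquad\text{for all }P\in V_{p-1}. \tag{2.1}$$

It has order $(m,p)$ if moreover $C(K)\ne0$. If $P\in V_p$ and $c$ is its coefficient of $x^p$, then

$$\int PK=P^{(m)}(0)+c\,C(K). \tag{2.2}$$

For $h>0$ the rescaled function $K_h(x)=h^{-m-1}K(x/h)$ is again a kernel, and

$$W(K_h)=h^{-2m-1}W(K),\qquad C(K_h)=h^{p-m}C(K),\qquad T(K_h)=T(K). \tag{2.3}$$

Let $K_0$ be a density with finite moments up to order $2p-1$. Then $\int PRK_0$ is a scalar product on $V_{p-1}$, so there is exactly one $R\in V_{p-1}$ for which $RK_0$ satisfies (2.1). As $m$ and $p$ vary, these products form the hierarchy of $K_0$ (Berlinet 1993, Theorem 2). If $K_0$ is even, uniqueness gives $R(-x)=(-1)^mR(x)$, and hence $R\in V_{p-2}$.

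We denote by $K^*$ the kernel obtained from $K_0=\frac34(1-x^2)_+$. It has at most $p-2$ sign changes. It is the only kernel of the form $Q\mathbb 1_{[-1,1]}$ with $Q\in V_p$ and $Q(\pm1)=0$.

**Theorem 1** *If a kernel $K$ vanishes outside $[-1,1]$ and $C(K)=C(K^*)$, then*

$$W(K)=W(K^*)+W(K-K^*).$$

*Proof.* In $L^2[-1,1]$ the difference $K-K^*$ is orthogonal to $V_p$ by (2.2), and $V_p$ contains $K^*$. □

*Remark.* When $C(K)$ is free, some other restriction is necessary. Let $K^{**}$ be the member of the same hierarchy with $p+2$ in place of $p$, so that $C(K^{**})=0$. For $0<\varepsilon<1$, the kernel $\varepsilon K^*+(1-\varepsilon)K^{**}$ is polynomial on $[-1,1]$ and vanishes at $\pm1$. Its $p$-th moment is $\varepsilon C(K^*)$, which is non-zero by Lemma 1 below. Yet its value of $T$ tends to $0$ with $\varepsilon$. This degeneracy is well known; see for instance Mynbaev et al. (2014).

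## 3 Sign changes of higher order kernels

A *sign polynomial* of a kernel $K$ is a polynomial

$$S(x)=\sigma\prod_{i=1}^d(x-z_i),\qquad \sigma=\pm1,\quad z_1\le\dots\le z_d,\quad 0\le d\le p-2,$$

such that $SK\ge0$. We call $K$ *admissible* if it has a sign polynomial. This is the precise meaning of "at most $p-2$ sign changes", and it allows $K$ to vanish on intervals.

**Lemma 1** *If $S$ is a sign polynomial of a kernel $K$, then $d=p-2$ and $\sigma C(K)>0$.*

*Proof.* Write $S=\sum s_jx^j$, with $s_j=0$ for $j<0$ and for $j>d$. Since $K\ne0$, we have $m!\,s_m=\int SK>0$.

We use Newton's inequality in the form $s_{m-2}s_m\le s_{m-1}^2$. It is trivial for $m\le1$. For $m\ge2$, the polynomial $g=S^{(m-2)}$ has only real roots by Rolle's theorem, so $(g'/g)'\le0$ away from these roots. Thus $gg''\le g'^2$ everywhere, and evaluation at $0$ gives the inequality.

With $t=s_{m-1}/s_m$, formula (2.2) now yields

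$$0<\int(x-t)^2SK=m!\Big(s_{m-2}-\frac{s_{m-1}^2}{s_m}\Big)+s_{p-2}C(K)\le s_{p-2}C(K).$$

Hence $s_{p-2}\neq0$, so that $d=p-2$ and $s_{p-2}=\sigma$. □

## 4 Optimality properties

It is convenient to replace $T$ by the additive criterion

$$J(K)=W(K)+2|C(K)|.$$

By (2.3) and Lemma 1, every admissible kernel satisfies

$$\min_{h>0}J(K_h)=\gamma\,T(K)^{\theta},\qquad \theta=\frac1{p+m+1}, \tag{4.1}$$

where $\gamma>0$ depends only on $m$ and $p$. For a closed interval $I$, possibly $\mathbb R$, let $\mathcal A(I)$ be the set of admissible kernels vanishing outside $I$.

### 4.1 Projection with prescribed signs

**Lemma 2** *Let $K\in\mathcal A(I)$ have a sign polynomial $S$ with leading coefficient $\sigma$. There is a polynomial $Q\in-\sigma x^p+V_{p-1}$ such that*

$$Q_S:=Q\,\mathbb 1_{I\cap\{QS>0\}}$$

*has compact support, belongs to $\mathcal A(I)$, and satisfies*

$$J(K)\ge J(Q_S)+W(K-Q_S).$$

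*Proof.* Let $Q$ range over $-\sigma x^p+V_{p-1}$. By Lemma 1, $QS$ has leading term $-x^{2p-2}$. So the support of $Q_S$ is bounded, locally uniformly in $Q$. Since $SK\ge0$ and $K$ vanishes outside $I$, we have $K(Q_S-Q)\ge0$. Consider

$$D(Q)=\int\big(K^2+Q_S^2-2KQ\big)=W(K-Q_S)+2\int|K(Q_S-Q)|.$$

The first expression shows that $D$ is continuously differentiable, because $u\mapsto(u_+)^2$ is. Its derivative in the direction $P\in V_{p-1}$ is $2\int(Q_S-K)P$.

The second expression shows that a bound on $D(Q)$ bounds $\|Q_S\|_2$, and therefore also

$$\int|KQ|\le\|K\|_2\|Q_S\|_2+\tfrac12D(Q).$$

As $Q\mapsto\int|KQ|$ is a norm on $V_p$, the function $D$ attains its minimum.

At a minimum, $K-Q_S$ is orthogonal to $V_{p-1}$. Thus $Q_S$ is a kernel with sign polynomial $S$, and by Lemma 1 we have $J=W+2\sigma C$ at both $K$ and $Q_S$. Using $Q+\sigma x^p\in V_{p-1}$, and then $Q_S(Q_S-Q)=0$, we get

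$$\begin{aligned}
J(K)-J(Q_S)-W(K-Q_S)&=2\int(K-Q_S)(Q_S+\sigma x^p)\\
&=2\int(K-Q_S)(Q_S-Q)\\
&=2\int K(Q_S-Q)\ \ge 0.\qquad\square
\end{aligned}$$

**Lemma 3** *If $K$ minimizes $J$ over $\mathcal A(I)$, then $K=Q\mathbb 1_{I\cap[a,b]}$, where $Q$ has leading term $\pm x^p$ and $p$ simple real roots, of which $a$ is the smallest and $b$ the largest.*

*Proof.* Let $S$ be a sign polynomial of $K$. Lemma 2 and minimality give $K=Q_S$.

The roots of $S$ cut the line into $p-1$ open intervals, and $K$ vanishes identically on none of them. For $p=2$ this says that $K\ne0$. For $p>2$, suppose $K$ vanished on one of them, possibly an empty one. Deleting from $S$ the factors belonging to its finite ends would leave, up to sign, a sign polynomial of lower degree, contrary to Lemma 1.

Hence there are points $x_1<\dots<x_{p-1}$, one in each interval, at which $QS>0$. The sign of $Q$ alternates along these points, and $QS<0$ near $\pm\infty$. So $Q$ has a root between any two consecutive $x_i$, a root $a<x_1$ and a root $b>x_{p-1}$. These are all of its $p$ roots, and $QS<0$ outside $[a,b]$. It follows that

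$$\tilde S(x)=\frac{Q(x)}{(x-a)(b-x)}$$

is also a sign polynomial of $K$.

Apply Lemma 2 again, now with $\tilde S$. It gives $K=\tilde Q_{\tilde S}$ for some polynomial $\tilde Q$. The polynomials $\tilde Q$ and $Q$ agree on the set $\{K\ne0\}$, which has positive measure, so they are equal. Finally, $\{Q\tilde S>0\}$ differs from $[a,b]$ by a finite set. □

### 4.2 Polynomial kernels vanishing at the ends of their support

**Lemma 4** *Let $K=Q\mathbb 1_{[a,b]}$ be a kernel with $Q\in V_p$ and $Q(a)=Q(b)=0$. Then $T(K)\ge T(K^*)$, with equality only if $K$ is a rescaling of $K^*$.*

*Proof.* After rescaling, $[a,b]=[-1-t,1-t]$ for some real $t$. Let $\ell$ be the monic Legendre polynomial of degree $p$, and put

$$N=\int_{-1}^1\ell^2,\qquad y=\ell^{(m)},\qquad L(x)=\ell(x+t).$$

Then $L$ is orthogonal to $V_{p-1}$ on $[a,b]$. Let $q$ be the coefficient of $x^p$ in $Q$.

We apply (2.2) to four polynomials $P$. The left-hand sides are computed by orthogonality and integration by parts on $[a,b]$, with no boundary terms since $Q(a)=Q(b)=0$:

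$$\begin{array}{lrcl}
P=L':&0&=&y'(t),\\[2pt]
P=L:&qN&=&y(t)+C(K),\\[2pt]
P=xL':&-(p+1)\,qN&=&m\,y(t)+p\,C(K),\\[2pt]
P=xQ'-mQ:\quad&-(m+\tfrac12)\,W(K)&=&(p-m)\,q\,C(K).
\end{array}$$

The second and third equations give

$$C(K)=-\frac{p+m+1}{2p+1}\,y(t),\qquad qN=\frac{p-m}{2p+1}\,y(t).$$

By the fourth, $W(K)$ is then a fixed positive multiple of $y(t)^2$. Thus

$$y'(t)=0,\qquad T(K)=\kappa\,|y(t)|^{2p+1}, \tag{4.2}$$

where $\kappa>0$ depends only on $m$ and $p$. By Sect. 2, the case $t=0$ is exactly $K=K^*$.

Legendre's equation, differentiated $m$ times, reads

$$(1-x^2)y''-2(m+1)xy'+\lambda y=0,\qquad\lambda=(p-m)(p+m+1)>0.$$

Therefore $G=\lambda y^2+(1-x^2)y'^2$ has derivative $(4m+2)\,x\,y'^2$. Since $y'$ is a non-zero polynomial, $G$ has a strict minimum over $\mathbb R$ at $0$. For $t\ne0$ we obtain

$$\lambda y(t)^2=G(t)>G(0)=\lambda y(0)^2,$$

and (4.2) gives $T(K)>T(K^*)$. □

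### 4.3 Minimum MISE hierarchy

**Theorem 2** *Let $0\le m\le p-2$ with $p-m$ even. Every square integrable kernel $K$ of order $(m,p)$ with at most $p-2$ sign changes on $\mathbb R$ satisfies*

$$T(K)\ge T(K^*).$$

*Equality holds if and only if $K=K^*_h$ for some $h>0$.*

*Proof.* By (4.1) we may rescale $K$ so that $M:=J(K)=\gamma T(K)^\theta$. Lemma 2 with $I=\mathbb R$ provides a compactly supported admissible kernel with $J\le M$. Choose $I=[-A,A]$ containing its support, with

$$A>(2p+M)^{m+3/2}M^{1/2}.$$

The criterion $J$ attains its minimum over $\mathcal A(I)$. Indeed, a minimizing sequence is bounded in $L^2(I)$. The roots of its sign polynomials lie in $I$, since a factor with a root outside $I$ could be deleted, contrary to Lemma 1. Along a subsequence, the kernels therefore converge weakly and the sign polynomials converge uniformly on $I$. The moments and the inequality $SK\ge0$ pass to the limit, and $W$ is weakly lower semicontinuous.

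Let $H$ be a minimizer, so that $W(H)\le J(H)\le M$. By Lemma 3, $H=Q\mathbb 1_E$ with $E=I\cap[a,b]$. We have $|Q|\ge1$ at every point whose distance from each of the $p$ roots is at least $1$. So the interval $E$ has length at most $2p+M$. For $u\in E$, formula (2.1) and the Cauchy–Schwarz inequality give

$$(m+1)!\,|u|=\Big|\int_E(x-u)^{m+1}H(x)\,dx\Big|\le(2p+M)^{m+3/2}M^{1/2}<A.$$

Thus $E$ does not reach the ends of $I$. Hence $E=[a,b]$, and Lemma 4 applies to $H$. Together with (4.1) it gives

$$\gamma T(K)^\theta=M\ge J(H)\ge\gamma T(H)^\theta\ge\gamma T(K^*)^\theta,$$

which is the required inequality.

By this inequality and (4.1), $J\ge\gamma T(K^*)^\theta$ on all of $\mathcal A(\mathbb R)$. If $T(K)=T(K^*)$, then $K$ therefore minimizes $J$ over $\mathcal A(\mathbb R)$. Lemma 3 with $I=\mathbb R$ and Lemma 4 show that $K$ is a rescaling of $K^*$. The converse follows from (2.3). □
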